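\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Bin}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\bin}{\mathsf{bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the root and the eigenspaces of increasing trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the multiplicity of a fixed adjacency eigenvalue $\alpha\neq0$ changes when the root of a large random recursive tree is deleted. If $\alpha$ is an eigenvalue of some tree, then the multiplicity is unchanged with probability tending to a constant $\theta_\alpha\in(0,1)$, and it decreases with probability asymptotic to $c_\alpha n^{-\theta_\alpha}$, where $n$ is the number of vertices. The exponent takes infinitely many values as $\alpha$ varies. For binary increasing trees, in contrast, the multiplicity is unchanged with probability tending to $1$. The proofs combine generating functions with an incidence bound of Szemer\'edi--Trotter type. For recursive trees and the same $\alpha$, we also show that the eigenspace has a basis with supports of polylogarithmic size with high probability, and we obtain integral formulas for the mean and variance constants in the central limit theorem of Dadedzi and Wagner.
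\end{abstract}

\maketitle

\section{Introduction}

A large random tree typically has many eigenvalues of high multiplicity. Bhamidi, Evans and Sen \cite{BES} proved that the adjacency spectrum has a limiting distribution in a wide range of models, and that small subtrees create atoms in this limit. For uniform labelled trees, the masses of the atoms had been estimated numerically by Golinelli \cite{Gol}. Salez showed that the eigenvalues of trees are exactly the totally real algebraic integers \cite{Sal1}, and he expressed the atoms of unimodular random trees in terms of the supports of eigenvectors \cite{Sal2}.

\medskip

Dadedzi and Wagner \cite{DW} proved a central limit theorem for the multiplicity $N_\alpha$ of a fixed eigenvalue $\alpha$ in the random recursive tree $\Rec_n$ and the random binary increasing tree $\Bin_n$. They treat $N_\alpha$ as an additive functional with toll function
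\[n_\alpha(T)=N_\alpha(T)-N_\alpha(T-r)\in\{-1,0,1\},\]
where $r$ is the root. The case $\alpha=0$ is equivalent to the study of the independence number (see also \cite{FHMN,Jan}) and can be solved explicitly. The generating functions in \cite{DW} give $\Prob(n_0(\Rec_n)=1)\sim1/\log n$ and $\Prob(n_0(\Bin_n)=1)\to(3-\sqrt5)/2$, and $n_0$ is never $0$. For other eigenvalues, the only estimate for the toll of a large tree in \cite{DW} is $|n_\alpha|\le1$.

\medskip

This paper asks for the distribution of the toll itself when $\alpha\ne0$, a question that does not seem to have been considered. Since $n_\alpha(T)=1$ holds exactly when some eigenvector for $\alpha$ is nonzero at the root, we are asking in particular how likely the root is to take part in an eigenvector. For every nonzero tree eigenvalue $\alpha$, we find constants $\theta_\alpha\in(0,1)$ and $c_\alpha>0$ such that
\[\Prob(n_\alpha(\Rec_n)=0)\to\theta_\alpha\qquad\text{and}\qquad\Prob(n_\alpha(\Rec_n)=1)\sim c_\alpha n^{-\theta_\alpha}.\]
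Thus the limit of one probability is the exponent of the other. This exponent takes infinitely many values, and it also governs the second term of the mean multiplicity (Theorem~\ref{thm:rec} and Corollary~\ref{cor:theta}). Binary increasing trees behave differently: for $\alpha\neq0$, the probabilities $\Prob(n_\alpha(\Bin_n)=1)$ are summable, and $n\Prob(n_\alpha(\Bin_n)=-1)$ converges (Theorem~\ref{thm:bin}).

\medskip

There are two further results for recursive trees and nonzero tree eigenvalues. With high probability, the eigenspace has a basis whose vectors have supports of polylogarithmic size (Theorem~\ref{thm:basis}). Moreover, the mean and variance constants of \cite{DW} are explicit integrals involving a single power series (Theorem~\ref{thm:const}). Enumerating the trees with at most $k$ vertices determines both constants up to an error that is stretched exponentially small in $k$, whereas the series for the mean used in \cite{DW} leaves an error of exact order $1/k$. This responds to the request for better methods at the end of that paper.

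\medskip

We decompose trees into pieces with nowhere vanishing eigenvectors. This idea is well established, see Neumaier \cite{Neu}, Godsil \cite{God}, Sander and Sander \cite{SS}, and Salez \cite{Sal2}, whose term \emph{prime} we adopt. For $\alpha=0$, the only prime tree is a single vertex, while nonzero tree eigenvalues have infinitely many \cite{Sal2}. Our main task is to show that large prime trees are very rare (Theorem~\ref{thm:prime}). For this we adapt the incidence argument that Elekes, Nathanson and Ruzsa \cite{ENR} used for sumsets. The time variable $t$ used below is that of the branching processes in Janson's treatment of $\alpha=0$ \cite{Jan}.

\section{Preliminaries}

We first fix the notation and collect the tools that we need. Throughout, $\alpha$ is a nonzero real number.

\subsection{The toll function}

Let $T$ be a tree with root $r$ and root branches $T_1,\dots,T_k$. Write $\Psi$ for the characteristic polynomial and $G_T(z)=\Psi(T-r,z)/\Psi(T,z)$. It is classical (see \cite[Section 4]{DW}) that $G_T(z)=1/(z-\sum_iG_{T_i}(z))$, and that the poles of $G_T$ are simple with positive residues. These poles are the eigenvalues that have an eigenvector not vanishing at $r$.

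Put $g(T)=G_T(\alpha)\in\R\cup\{\infty\}$, and call this the \emph{value} of $T$. Since poles cannot cancel,
\begin{equation}\label{eq:g}
g(T)=\iota\Big(\sum_{i=1}^kg(T_i)\Big),\qquad\text{where }\iota(y)=\frac1{\alpha-y}.
\end{equation}
Here $\iota(\alpha)=\infty$, $\iota(\infty)=0$, and a sum with an infinite term is $\infty$. The toll $n_\alpha(T)$ is $1$ if $g(T)=\infty$, it is $-1$ if $g(T)=0$, and it is $0$ otherwise. Accordingly, we say that $T$ has \emph{type} $+$, $-$ or $0$. By \eqref{eq:g}, a tree has type $-$ if and only if it has a branch of type $+$.

\subsection{Increasing trees and additive functionals}

A recursive tree is a rooted tree on $\{1,\dots,n\}$ whose labels increase away from the root, and $\Rec_n$ is uniform among the $(n-1)!$ such trees. In a binary increasing tree, each vertex has an optional left child and an optional right child. The tree $\Bin_n$ is uniform among the $n!$ such trees. The size of its left branch is uniform on $\{0,\dots,n-1\}$, and given their sizes, the two branches are independent random binary increasing trees.

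The \emph{fringe subtree} $T_v$ consists of $v$ and its descendants, and $N_\alpha(T)=\sum_vn_\alpha(T_v)$. For every function $f$ of rooted trees, one has \cite{HJ}
\begin{equation}\label{eq:fringe}
\Ex\sum_vf((\Rec_n)_v)=\Ex f(\Rec_n)+\sum_{k=1}^{n-1}\frac{n}{k(k+1)}\Ex f(\Rec_k).
\end{equation}
The same holds for $\Bin_n$ with the weights $\frac{2(n+1)}{(k+1)(k+2)}$. As in \cite{DW}, put
\[\mu_{\rec,\alpha}=\sum_{k\ge1}\frac{\Ex n_\alpha(\Rec_k)}{k(k+1)},\qquad\mu_{\bin,\alpha}=\sum_{k\ge1}\frac{2\,\Ex n_\alpha(\Bin_k)}{(k+1)(k+2)}.\]
The limit $\sigma^2_{\rec,\alpha}=\lim\Var N_\alpha(\Rec_n)/n$ exists by \cite[Theorem 1.14]{HJ}, as observed in \cite{DW}.

\subsection{Free trees, prime trees and cores}

Call a rooted tree \emph{free} if all its fringe subtrees have type $0$, or equivalently if none of them has the eigenvalue $\alpha$. A single vertex is free. Call a tree \emph{prime} if it has type $+$ and all its branches are free. Let
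\[P(u)=\sum_nP_nu^n\qquad\text{and}\qquad Q(u)=\sum_nQ_nu^n\]
be the exponential generating functions of prime and of free recursive trees. A minimal fringe subtree with eigenvalue $\alpha$ is prime, so $P\ne0$ if and only if $\alpha$ is a tree eigenvalue. A tree whose branches are all free is either free or prime, hence
\begin{equation}\label{eq:PQ}
P'+Q'=e^Q.
\end{equation}

If $T$ has type $0$ or $+$, we define its \emph{core} recursively: delete the branches of type $-$, and replace each branch of type $0$ by its core. By \eqref{eq:g}, this preserves the value. The core is therefore free if $T$ has type $0$, and prime if $T$ has type $+$.

\subsection{An incidence bound}

All measures in this paper are finite and purely atomic. For a measure $w$ on $\R$, we write $w(y)$ for the mass at $y$ and $\|w\|$ for the largest such mass. We write $\iota w$ for the image under $\iota$ of the restriction of $w$ to $\R\setminus\{\alpha\}$.

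We use the Szemer\'edi--Trotter theorem for curves \cite{PS}: if any two of at most $m$ simple plane curves meet at most twice, and any two points lie on at most two of them, then they have $\Oh(m^{4/3})$ incidences with any set of at most $m$ points. This applies to the translates of either branch of a hyperbola.

\begin{lem}\label{lem:ST}
Let $w_1,\dots,w_4$ be measures on $\R$ of mass at most $1$, with $\|w_1\|,\|w_2\|\le\eps\le1$ and $\|w_3\|,\|w_4\|\le\eps'\le1$. Then, for an absolute constant $C_0$,
\begin{align}
\big(w_1*w_2*\iota(w_3*w_4)\big)(s)&\le C_0(\eps\eps')^{2/3}\quad\text{for all }s,\label{eq:ST1}\\
\big(\iota(w_1*w_2)*\iota(w_3*w_4)\big)(s)&\le C_0(\eps\eps')^{2/3}\quad\text{for all }s\ne0.\label{eq:ST2}
\end{align}
\end{lem}

\begin{proof}
Each left side is at most the product measure of the quadruples $(y_1,\dots,y_4)$ for which $(a,b)=(y_1+y_2,y_3+y_4)$ lies on a hyperbola $\mathcal H$. Its equation is $(s-a)(\alpha-b)=1$ in the first case and $(\alpha-a-1/s)(\alpha-b-1/s)=1/s^2$ in the second.

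Place disjoint intervals of lengths $w_1(y)$ in $[0,1)$, and select those $y$ whose interval meets a uniformly shifted copy of $\eps\mathbb Z$. This gives a random set $S_1$ of size at most $2/\eps$ that contains $y$ with probability $w_1(y)/\eps$. Construct $S_2,S_3,S_4$ independently in the same way, using $\eps'$ for the last two. The relevant quadruples in $S_1\times\dots\times S_4$ are the incidences between the points of $S_1\times S_3$ and the curves $\mathcal H-(y_2,y_4)$. There are $\Oh((\eps\eps')^{-4/3})$ of them. Take expectations and multiply by $(\eps\eps')^2$.
\end{proof}

\section{The number of prime trees}

In this section, we compare prime trees with free trees. All constants, including the thresholds implicit in ``large'', are independent of $\alpha$.

\begin{thm}\label{thm:prime}
There are absolute constants $C,\delta>0$ with the following property. For every real $\alpha\ne0$, the radius of convergence $\rho$ of $Q$ lies in $[1,3)$, we have $Q(u)\to\infty$ as $u\uparrow\rho$, and
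\[P_n\rho^n\le C\exp(-n^\delta)\qquad\text{for all }n.\]
\end{thm}

The proof occupies the rest of the section.

\subsection{The values of free trees}

Suppose that a power series $\tilde Q$ with non-negative coefficients and $\tilde Q(0)=0$ satisfies $\tilde Q'\le e^{\tilde Q}$ coefficientwise. Its truncations satisfy the same inequality. Integrating it and passing to the limit, we get
\begin{equation}\label{eq:extend}
e^{-\tilde Q(u+h)}\ge e^{-\tilde Q(u)}-h\qquad(u,h\ge0).
\end{equation}
By \eqref{eq:PQ}, this applies to $Q$. Hence $\rho\ge1$, and $Q$ cannot be finite at a finite radius of convergence. Since $Q(u)\ge u$, we have $Q(u)\to\infty$ as $u\uparrow\rho$ in any case.

For $\tau\ge0$, define $u_\tau$ by $Q(u_\tau)=\tau$, and put
\[F_\tau=\sum_{T\text{ free}}\frac{u_\tau^{|T|}}{|T|!}\,\boldsymbol\delta_{g(T)},\qquad\nu_\tau=e^{-\tau}\sum_{j\ge0}\frac{F_\tau^{*j}}{j!},\]
where the first sum is over recursive trees and $\boldsymbol\delta_y$ is the unit mass at $y$. Thus $F_\tau$ is a measure of mass $\tau$ on $\R\setminus\{0\}$, and $\nu_\tau$ is the compound Poisson law with intensity $F_\tau$. Decomposing a free tree at its root gives $dF_\tau/du_\tau=e^\tau\iota\nu_\tau$, and hence $d\tau/du_\tau=e^\tau(1-\nu_\tau(\alpha))$. For $a<b$, it follows that
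\begin{equation}\label{eq:incr}
F_b-F_a\ge\int_a^b\iota\nu_r\,dr.
\end{equation}
Moreover, $\nu_b=\nu_a*\nu_{a,b}$, where $\nu_{a,b}$ is compound Poisson with intensity $F_b-F_a$.

One can sample $\nu_\tau$ by taking a Poisson process of intensity $2F_\tau$, keeping each of its $K$ points with probability $\frac12$, and summing. The Littlewood--Offord inequality of Erd\H os \cite{Erd} says that a uniform random subsum of $K$ nonzero reals takes any given value with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. As $\Ex(K+1)^{-1}\le1/(2\tau)$, we obtain
\begin{equation}\label{eq:LO}
\|\nu_\tau\|\le(2\tau)^{-1/2}.
\end{equation}
In particular, $du_\tau/d\tau\le2e^{-\tau}$ for $\tau\ge2$, so
\begin{equation}\label{eq:rho}
\rho-u_\tau\le2e^{-\tau}\qquad(\tau\ge2).
\end{equation}
Since $u_2\le2$, this gives $\rho<3$. Evaluating $Q$ at $\rho(1-1/n)$ also gives $Q_n\rho^n=\Oh(\log n)$.

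The next lemma shows that part of $F_\tau$ is spread far more thinly than \eqref{eq:LO} suggests.

\begin{lem}\label{lem:light}
There is an absolute constant $\gamma>0$ such that, for large $\tau$, the atoms of $F_\tau$ of mass at most $\exp(-e^{\gamma\tau})$ have total mass at least $3$.
\end{lem}

\begin{proof}
Call a measure \emph{$(c,\eps)$-spread} if it dominates $c\omega$ for some probability measure $\omega$ with $\|\omega\|\le\eps$. This property is preserved by averaging and by convolution with a probability measure.

Suppose that $\nu_\tau$ is $(c,\eps)$-spread, with $\eps\le\frac12$. Then so is $\nu_r$ for all $r\ge\tau$. Applying $\iota$ removes at most one atom, so for $\tau\le a<b$, inequality \eqref{eq:incr} yields the first of the following statements:
\begin{enumerate}
\item[(i)] $F_b-F_a$ is $(c(b-a)/2,\,2\eps)$-spread;
\item[(ii)] if $b-a\ge2/c$, then $\nu_{a,b}$ is $(\frac12,2\eps)$-spread.
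\end{enumerate}
For (ii), write $F_b-F_a$ as the sum of a probability measure $\omega$ with $\|\omega\|\le2\eps$ and a non-negative remainder. A Poisson process of intensity $\omega$ is non-empty with probability $1-e^{-1}>\frac12$.

Now let $\nu_\tau$ be $(\frac12,\eps)$-spread, with $\eps$ small. For $r\ge\tau+4$, statement (ii) gives $\nu_r=\nu_\tau*\nu_{\tau,r}\ge\frac14\omega*\omega_r$, where $\omega$ and $\omega_r$ are probability measures with atoms of mass at most $2\eps$. Therefore
\[\nu_{\tau+5}\ge e^{-1}\nu_{\tau+4}*(F_{\tau+5}-F_{\tau+4})\ge\frac1{16e}\int_{\tau+4}^{\tau+5}\omega*\omega_{\tau+4}*\iota(\omega*\omega_r)\,dr.\]
The integral has mass at least $\frac12$, and its atoms are $\Oh(\eps^{4/3})$ by \eqref{eq:ST1}. So $\nu_{\tau+5}$ is $(\frac1{100},\Oh(\eps^{4/3}))$-spread. By (ii), $\nu_{\tau+205}$ is then $(\frac12,\eps^{5/4})$-spread, provided that $\eps$ is below an absolute constant.

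We can start this iteration by \eqref{eq:LO}. It shows that $\nu_\tau$ is $(\frac12,\exp(-e^{2\gamma\tau}))$-spread for some $\gamma>0$ and all large $\tau$. Put $\eta=\exp(-e^{\gamma\tau})$. Applying (i) on $[\tau-16,\tau]$, we find for large $\tau$ that $F_\tau\ge4\omega$, where $\omega$ is a probability measure with $\|\omega\|\le\eta^2$. At most $\tau/\eta$ atoms of $F_\tau$ exceed $\eta$, and their total mass under $4\omega$ is at most $4\tau\eta\le1$.
\end{proof}

\subsection{Exchanging a fringe subtree}

Let $n$ be large, and put $\tau=\frac12\log n$ and $\eta=\exp(-n^{\gamma/2})$. Let $\M_k$ be the set of free recursive trees $T$ with $k$ vertices and $F_\tau(g(T))\le\eta$. By Lemma~\ref{lem:light}, the weights $|\M_k|u_\tau^k/k!$ have sum at least $3$. Replace $\M_k$ by the empty set whenever its weight is less than $\frac1{k(k+1)}$. The union $\M$ of the resulting sets has weight at least $2$. If $k<n$ and $\M_k\ne\emptyset$, then any given value is taken by a proportion at most $k(k+1)\eta\le n^2\eta$ of $\M_k$.

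\medskip

Consider first the prime trees with no fringe subtree in $\M$. Let $\tilde Q$ be the generating function of the free trees with this property. Then $\tilde Q'\le e^{\tilde Q}$ coefficientwise, and $\tilde Q(u_\tau)\le\tau-2$. By \eqref{eq:extend} and \eqref{eq:rho},
\[e^{-\tilde Q(\rho+e^{-\tau})}\ge(e^2-3)e^{-\tau}\ge e^{-\tau}.\]
The contribution of these prime trees to $P_n\rho^n$ is thus at most
\[\rho^n[u^{n-1}]e^{\tilde Q(u)}\le\rho\, e^\tau(1+e^{-\tau}/\rho)^{-(n-1)}=\Oh\big(e^{-\sqrt n/4}\big).\]

\medskip

Next, consider the pairs $(T,v)$, where $T$ is a recursive tree with $n$ vertices, $v$ is not the root, and $T_v\in\M$ up to order-preserving relabelling. Put two pairs in the same class if they differ only by replacing $T_v$ with another member of $\M$ on the same labels. Each class is in bijection with some $\M_k$.

Suppose that a class contains a prime tree. In every member of the class, the fringe subtrees at all vertices other than the proper ancestors of $v$ are then free. By \eqref{eq:g}, the value at each ancestor is a fixed M\"obius transform of $g(T_v)$, so it is $\infty$ for at most one value of $g(T_v)$. Hence a proportion at most $n^2\eta$ of the class is prime, and a proportion at most $n^3\eta\le\frac12$ is not free. Summing over classes, we see that the number of prime pairs is at most $2n^2\eta$ times the number of free pairs. The latter is at most $n\cdot n!\,Q_n$. Altogether,
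\[P_n\rho^n=\Oh\big(e^{-\sqrt n/4}+n^3\eta\log n\big),\]
which proves Theorem~\ref{thm:prime}.\qed

\section{The limit law of the toll function}

\subsection{Recursive trees}\label{sec:rec}

Let $\alpha$ be a nonzero tree eigenvalue. By Theorem~\ref{thm:prime}, every derivative of $P$ is bounded on $|u|<\rho$. Define
\[\theta=\theta_\alpha=e^{-P(\rho)}\in(0,1)\qquad\text{and}\qquad A(u)=1-\int_0^ue^{-P(v)}\,dv.\]
Equation \eqref{eq:PQ} gives $A=e^{-P-Q}$, so $A(\rho)=0$. In particular, $P$ determines $\rho$, and
\begin{equation}\label{eq:A}
\theta(\rho-u)\le A(u)\le\rho-u\qquad(0\le u\le\rho).
\end{equation}

Let $Y(x,s)=\sum_Te^{sN_\alpha(T)}x^{|T|}/|T|!$, summed over all recursive trees. Let $Y_+$, $Y_0$ and $Y_-$ be the contributions of the three types, and put $U(x,s)=\int_0^xe^{Y_-(\xi,s)}\,d\xi$.

For an unlabelled free or prime tree $H$, let $W_H$ be the generating function of the recursive trees with core $H$, weighted by $e^{s(N_\alpha-n_\alpha)}$. If $H$ has $j_B$ branches of shape $B$, then
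\[\frac{\partial W_H}{\partial x}=e^{Y_-}\prod_B\frac{W_B^{j_B}}{j_B!}.\]
Without the factor $e^{Y_-}=\partial U/\partial x$, this is the recursion for recursive trees of shape $H$. By induction, $W_H$ is the generating function of those trees, evaluated at $U$. Summing over $H$ gives the first two of the equations
\begin{equation}\label{eq:sys}
Y_0=Q(U),\qquad Y_+=e^sP(U),\qquad\frac{\partial Y_-}{\partial x}=e^{-s+Y_0+Y_-}(e^{Y_+}-1).
\end{equation}
The third says that a tree of type $-$ has a branch of type $+$.

We set $s=0$ until Section~\ref{sec:const}. Since $e^Y=1/(1-x)$, we get
\begin{equation}\label{eq:U}
(1-x)U'(x)=A(U(x)).
\end{equation}
For $0\le x<1$, finiteness of $Y_0$ forces $U(x)<\rho$. Then \eqref{eq:A} and \eqref{eq:U} give $\rho-U(x)\le\rho(1-x)^\theta$. We do not know that $P$ continues analytically beyond its disc, so we extract coefficients without leaving it.

\begin{lem}\label{lem:transfer}
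There is a constant $b>0$, depending only on $\alpha$, with the following property. If $\varphi$ is analytic on $|u|<\rho$ and each of its derivatives is bounded there, then
\[n[x^n]\varphi(U(x))=b\varphi'(\rho)n^{-\theta}+\Oh(n^{-2\theta}).\]
\end{lem}

\begin{proof}
Write $V(x)=\rho-U(x)=\sum_nU_n(1-x^n)$, where $U_n\ge0$. This has positive real part for $|x|<1$. With $h=|1-x|/2$, we have
\[|1-x^n|\le2\min(1,nh)\le4\big(1-(1-h)^n\big).\]
Thus $|V(x)|\le4V(1-h)=\Oh(|1-x|^\theta)$ throughout the unit disc. Since $A(u)=\theta(\rho-u)+\Oh(|\rho-u|^2)$, equation \eqref{eq:U} shows that the derivative of $\log V(x)-\theta\log(1-x)$ is $\Oh(|1-x|^{\theta-1})$. Integrating along segments, we see that this function is H\"older continuous with exponent $\theta$. Hence
\[V(x)=\kappa(1-x)^\theta+\Oh(|1-x|^{2\theta})\]
for some $\kappa>0$, and consequently
\[f_\varphi(x):=\varphi(U(x))-\varphi(\rho)+\kappa\varphi'(\rho)(1-x)^\theta=\Oh(|1-x|^{2\theta}).\]
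The function $A\varphi'$ satisfies the same hypotheses as $\varphi$. At $\rho$, it vanishes and has derivative $-\theta\varphi'(\rho)$. So \eqref{eq:U} gives $(1-x)f_\varphi'=f_{A\varphi'}$. Using this three times, we obtain $f_\varphi'''=\Oh(|1-x|^{2\theta-3})$. As $2\theta-3<-1$, Cauchy's formula on $|x|=1-1/n$ gives $[x^n]f_\varphi'''=\Oh(n^{2-2\theta})$, so $[x^n]f_\varphi=\Oh(n^{-1-2\theta})$. The lemma follows with $b=\kappa\theta/\Gamma(1-\theta)$.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:rec}
Let $\alpha\ne0$ be an eigenvalue of some tree, and let $\theta=e^{-P(\rho)}\in(0,1)$. There is a constant $c_\alpha>0$ such that
\begin{align*}
\Prob(n_\alpha(\Rec_n)=1)&=c_\alpha n^{-\theta}+\Oh(n^{-2\theta}),\\
\Prob(n_\alpha(\Rec_n)=0)&=\theta+\Oh(n^{-2\theta}),\\
\Prob(n_\alpha(\Rec_n)=-1)&=1-\theta-c_\alpha n^{-\theta}+\Oh(n^{-2\theta}).
\end{align*}
Moreover,
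\[\Ex N_\alpha(\Rec_n)=\mu_{\rec,\alpha}n+\frac{2\theta c_\alpha}{1+\theta}\,n^{-\theta}+\Oh(n^{-2\theta}).\]
\end{thm}

\begin{proof}
The first probability is $n[x^n]P(U(x))$, so Lemma~\ref{lem:transfer} applies and gives $c_\alpha=bP'(\rho)$. Next, applying the lemma to $\varphi=e^{-P}$, we find
\[\Prob(n_\alpha(\Rec_n)\ne-1)=[x^{n-1}]\frac{e^{-P(U)}}{1-x}=\theta-\sum_{k\ge n}[x^k]e^{-P(U)}=\theta+c_\alpha n^{-\theta}+\Oh(n^{-2\theta}).\]
This gives the other two probabilities. Thus $e_n:=\Ex n_\alpha(\Rec_n)=\theta-1+2c_\alpha n^{-\theta}+\Oh(n^{-2\theta})$. By \eqref{eq:fringe},
\[\Ex N_\alpha(\Rec_n)-\mu_{\rec,\alpha}n=e_n-n\sum_{k\ge n}\frac{e_k}{k(k+1)}.\]
The constant terms cancel, and the coefficient of $n^{-\theta}$ is $2c_\alpha(1-\frac1{1+\theta})$.
\end{proof}

\begin{cor}\label{cor:theta}
For every $\eps>0$, only finitely many nonzero tree eigenvalues satisfy $\theta_\alpha<1-\eps$. In particular, $\theta_\alpha$ takes infinitely many values. On the other hand, $\theta_1<\frac12$.
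\end{cor}

\begin{proof}
Given $k$, all but finitely many $\alpha$ have $P_n=0$ for $n<k$. For these, $0<-\log\theta_\alpha\le C\sum_{n\ge k}\exp(-n^\delta)$, which proves the first two claims. For $\alpha=1$, a single edge is prime, so $P(u)\ge u^2/2$. Since $\int_0^{6/5}e^{-u^2/2}\,du<1$, we get $\rho>\frac65$ and $\theta_1<e^{-18/25}<\frac12$.
\end{proof}

\subsection{Binary increasing trees}

The substitution $U$ has no direct analogue here, and we study the distribution of the value instead.

\begin{thm}\label{thm:bin}
For every real $\alpha\ne0$, the sum $a_\alpha=\sum_{n\ge1}\Prob(n_\alpha(\Bin_n)=1)$ is finite. It is positive if and only if $\alpha$ is an eigenvalue of a binary tree. As $n\to\infty$,
\[\Prob(n_\alpha(\Bin_n)=0)\to1,\qquad n\Prob(n_\alpha(\Bin_n)=-1)\to2a_\alpha,\]
and $\Ex N_\alpha(\Bin_n)=\mu_{\bin,\alpha}(n+1)+o(1)$.
\end{thm}

\begin{proof}
Give the empty tree $\Bin_0$ the value $0$. Put $x=1-e^{-t}$, and mix the laws of $g(\Bin_n)$, $n\ge0$, with the weights $(1-x)x^n$. Let $p(t)$ be the mass of this mixture at $\infty$, let $\lambda_t$ be its restriction to $\R$, and put $z(t)=\lambda_t(0)$. Decomposition at the root gives
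\begin{equation}\label{eq:bin}
p'=(\lambda*\lambda)(\alpha)-p,\qquad\lambda'=\iota(\lambda*\lambda)+(2p-p^2)\boldsymbol\delta_0-\lambda,
\end{equation}
with $p(0)=0$ and $\lambda_0=\boldsymbol\delta_0$. Since $p'\le(1-p)^2-p$, we always have $p\le\frac25$. Write $\beta(t)=\max(p(t),\|\lambda_t\|)$.

\medskip

\textbf{Step 1: many values occur.} Let $S_h$ be the set of finite values of binary trees with at most $h$ levels. Then $|S_1|=2$. Passing from $S_h+S_h$ to $S_{h+1}$ loses at most $\alpha$ and gains $0$, so
\[|S_{h+1}|\ge|S_h+S_h|\ge2|S_h|-1.\]
Hence $|S_h|\to\infty$. If $w$ is uniform on $S_h$, then $\iota(w*w)*\iota(w*w)$ is supported on $S_{h+1}+S_{h+1}$ and has mass $1-\Oh(1/|S_h|)$ away from $0$. By \eqref{eq:ST2}, $|S_{h+2}|\ge|S_h|^{4/3}/(2C_0)$ for large $h$. So for large $h$, we can choose $N=8^h$ nonzero elements of $S_h$. Each is the value of a tree with $k<2^h$ vertices, and thus has $\lambda_1$-mass at least $e^{-1}(1-e^{-1})^k/k!\ge\exp(-4^h)$.

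\medskip

\textbf{Step 2: $\beta(t)\to0$.} Let $f_1$ give mass $\exp(-4^h)$ to each of these $N$ values. For $t\ge1$, split $\lambda=f+\bar f$ according to
\[f'=\iota(f*f+2f*\bar f)-f,\qquad\bar f'=\iota(\bar f*\bar f)+(2p-p^2)\boldsymbol\delta_0-\bar f.\]
The equations for $e^tf$ and $e^t\bar f$ have only non-negative terms. So both measures remain non-negative and bounded, and they exist for all $t\ge1$. The mass $D$ of $f$ satisfies
\[D'=(1-2p-D)D-\ell,\qquad0\le\ell\le2\|f\|,\]
where $\ell$ is the atom of $f*(2\lambda-f)$ at $\alpha$. Also, $f'(y)\le(2-2p-D)\|f\|-f(y)$ for every $y$. Gronwall's inequality gives
\[\|f_t\|\le B(t):=\|f_1\|\exp\int_1^t(1-2p-D).\]
Now $(D/B)'=-\ell/B\ge-2$, and $D/B=N$ at $t=1$. Hence $\|f\|\le2D/N$ on $[1,N/4]$.

Put $W=-\log D-\frac34z$. As $f$ has no atom at $0$, we have $p+z\le1-D$, so $\frac14(1-D)\le W\le-\log D$. Using \eqref{eq:bin} and $p\le\frac25$, we obtain on $[1,N/4]$
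\[W'=-(1-D)+\frac p2+\frac{3p^2}4+\frac{3z}4+\frac\ell D\le-\frac{1-D}5+\frac4N\le-\frac{1-e^{-W}}5+\frac4N.\]
Fix $\eps>0$. Since $W(1)\le4^h$, this shows for large $h$ that $W\le\eps$ on $[5^h,8^h/4]$. There we have $\beta\le1-D+\|f\|\le4\eps+2/N$. These intervals cover a half-line, so $\beta(t)\to0$.

\medskip

\textbf{Step 3: the rate.} Let $J\varphi(t)=\int_0^te^{r-t}\varphi(r)\,dr$. By \eqref{eq:bin}, $\lambda-z\boldsymbol\delta_0=J\iota(\lambda*\lambda)$. Thus \eqref{eq:ST2} gives
\[(\lambda*\lambda)(s)\le q:=2\beta^2+C_0(J\beta^{2/3})^2\qquad(s\ne0).\]
Hence $p\le Jq$, and $\lambda(y)\le Jq$ for $y\notin\{0,1/\alpha\}$. It follows that $z\le e^{-t}+2J^2q$. It also follows that $(\lambda*\lambda)(0)\le Jq+2\beta^2$, so $\lambda(1/\alpha)\le J^2q+Jq$. By Cauchy--Schwarz, $(J\beta^{2/3})^2\le J\beta^{4/3}$. Altogether, for a constant $C_1$,
\[\beta\le e^{-t}+C_1(J+J^2+J^3)\beta^{4/3}.\]
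By Step 2, we can choose $t_0$ such that $\beta^{1/3}\le1/(2220C_1)$ beyond $t_0$. Since $Je^{-9t/10}\le10e^{-9t/10}$, the quantity $E(t)=\sup_{r\le t}e^{9r/10}\beta(r)$ satisfies
\[E(t)\le1+1110C_1e^{t_0}+\tfrac12E(t).\]
So $\beta=\Oh(e^{-9t/10})$, which gives $q=\Oh(e^{-6t/5})$ and then $p=\Oh(e^{-t})$.

\medskip

Write $\pi_n=\Prob(g(\Bin_n)=\infty)$. We have shown that $\sum_n\pi_nx^n=e^tp(t)$ is bounded, so $a_\alpha<\infty$. The positivity criterion follows by taking a minimal fringe subtree with eigenvalue $\alpha$. Finally,
\[n\Prob(n_\alpha(\Bin_n)=-1)=\sum_{i+j=n-1}(\pi_i+\pi_j-\pi_i\pi_j)\to2a_\alpha.\]
Thus the toll is $0$ with probability tending to $1$. The formula for the mean follows from the binary version of \eqref{eq:fringe}.
\end{proof}

\subsection{Connections to eigenvectors}

By Theorem~\ref{thm:rec}, the sizes of fringe subtrees of type $+$ in $\Rec_n$ have a polynomial tail. Nevertheless, the eigenvectors that they produce can be chosen to be much smaller.

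\begin{thm}\label{thm:basis}
There is an absolute constant $K$ such that, for every fixed nonzero tree eigenvalue $\alpha$, the following holds with probability tending to $1$. The eigenspace of $\Rec_n$ for $\alpha$ has a basis in which every vector has at most $(\log n)^K$ nonzero entries.
\end{thm}

\begin{proof}
For a tree $T$ of type $+$, we construct a random vector $\psi_T$ recursively. It is $1$ at the root. At any other core vertex $w$, with parent $v$, put $\psi_T(w)=g(T_w)\psi_T(v)$. For every child $w$ of type $-$ of a core vertex $v$, choose a child $w'$ of $w$ of type $+$ uniformly at random, and use $-\psi_T(v)\psi_{T_{w'}}$ on $T_{w'}$. All choices are independent, and all other entries are $0$. The eigenvalue equation holds on the core by \eqref{eq:g}, and at each such $w$ by cancellation. So $\psi_T$ is an eigenvector, and its support is a disjoint union of cores.

Now let $T$ be any tree. At each vertex whose children of type $+$ are $w_1,\dots,w_j$, take the eigenvectors $\psi_{T_{w_i}}-\psi_{T_{w_1}}$ for $2\le i\le j$. Add $\psi_T$ if $T$ has type $+$. The number of these vectors is $\sum_vn_\alpha(T_v)=N_\alpha(T)$. Associate them with the vertices $w_i$ and the root, respectively. A non-trivial linear combination is nonzero at an associated vertex of least depth among those with nonzero coefficient. Hence the vectors form a basis, and it suffices to bound the supports of all $\psi_{T_v}$.

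\medskip

Let $M$ be a large integer, and put $L=eP'(\rho)$, $a=\frac12e^{-8L/\theta^2}$ and $\zeta=1+a/M$. For $T$ of type $+$, let $h(T)$ be the expectation of $\zeta^{|\operatorname{supp}\psi_T|}$ times the indicator that all cores in the support have at most $M$ vertices. For $T$ of type $-$, let $h(T)$ be the average of $h$ over its branches of type $+$. Let $\hat Y_\pm$ be the generating functions weighted by $h$. The argument for \eqref{eq:sys} gives
\[\hat Y_+=P^{[M]}(\zeta\hat U),\qquad\hat U'=e^{\hat Y_-},\qquad\hat Y_-'=\frac{1-e^{-Y_+}}{(1-x)Y_+}\,\hat Y_+,\]
where $P^{[M]}$ is $P$ truncated after degree $M$, and $\hat U(0)=0$. This differential system is analytic along $[0,1)$, and the series have non-negative coefficients. By Pringsheim's theorem, they converge as long as its real solution stays finite.

Use $t=-\log(1-x)$ as the variable. Equation \eqref{eq:U} gives $dU/dt=A(U)\le e^{-\theta t}$, because $\frac d{dt}\log A(U)=-e^{-P(U)}\le-\theta$. Let $\Delta(t)\ge0$ be the maximum of $\zeta\hat U-U$ up to time $t$. The derivative of $P^{[M]}$ is at most $L$ on $[0,\rho(1+1/M)]$. So as long as $\Delta\le\rho/M$, we have $\hat Y_+-Y_+\le L\Delta$, and hence $\hat Y_--Y_-\le Lt\Delta$. If $L\rho/M\le\theta/2$, then
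\[\frac d{dt}(\hat U-U)\le e^{-\theta t}(e^{Lt\Delta}-1)\le Lte^{-\theta t/2}\Delta.\]
Consequently,
\[\Delta(t)\le(\zeta-1)\rho+2L\int_0^tre^{-\theta r/2}\Delta(r)\,dr.\]
Gronwall's inequality yields $\Delta\le(\zeta-1)\rho e^{8L/\theta^2}=\rho/(2M)$. Thus $\Delta$ never reaches $\rho/M$, and $\hat Y_+\le P(\rho)+1$ at $x=1$.

\medskip

By \eqref{eq:fringe}, the expected sum of a non-negative weight over the fringe subtrees of $\Rec_n$ is at most $n$ times its generating function at $x=1$. In particular, the expected number of fringe subtrees of type $+$ whose core has more than $M$ vertices is at most $n\sum_{k>M}P_k\rho^k$. This tends to $0$ for $M=\lceil(2\log n)^{1/\delta}\rceil$. Likewise, the expected sum of $h$ over fringe subtrees of type $+$ is $\Oh(n)$. Since $\zeta^{4M\log n/a}\ge n^2$, Markov's inequality shows that, with probability tending to $1$, all supports have size at most $4M\log n/a$. We may take $K=2+1/\delta$.
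\end{proof}

\section{The mean and variance constants}\label{sec:const}

We return to the bivariate system \eqref{eq:sys}, with $\alpha$ a nonzero tree eigenvalue. Define $u(t)$ and $\Pi(t)$ by
\begin{equation}\label{eq:Pi}
u'(t)=1-\int_0^{u(t)}e^{-P(v)}\,dv,\qquad u(0)=0,\qquad\Pi(t)=P(u(t)).
\end{equation}
By \eqref{eq:A}, $u$ is an increasing bijection from $[0,\infty)$ to $[0,\rho)$. For real $s$ and $0\le x<e^{-|s|}$, we can therefore define $t$ by $U(x,s)=u(t)$. Then $dx/dt=A(u)e^{-Y_-}$. Since $A=e^{-P-Q}$, the last equation of \eqref{eq:sys} becomes $dY_-/dt=e^{-s-\Pi}(e^{e^s\Pi}-1)$. With $\Phi=Y_--\log A(u)$, we arrive at the parametric solution
\begin{equation}\label{eq:param}
x=\int_0^te^{-\Phi(r,s)}\,dr,\qquad Y=\Phi(t,s)+(e^s-1)\Pi(t),
\end{equation}
where
\[\Phi(t,s)=\int_0^te^{-\Pi(r)}\Big(1+e^{-s}\big(e^{e^s\Pi(r)}-1\big)\Big)\,dr.\]
The integrand is at least $\theta$. At $s=0$, it equals $1$, and its first two derivatives in $s$ are
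\[m_1=\Pi-1+e^{-\Pi}\qquad\text{and}\qquad m_2=\Pi^2-\Pi+1-e^{-\Pi}.\]

\begin{thm}\label{thm:const}
For every nonzero tree eigenvalue $\alpha$,
\begin{align*}
\mu_{\rec,\alpha}&=\int_0^\infty e^{-t}m_1(t)\,dt,\\
\sigma^2_{\rec,\alpha}&=\mu_{\rec,\alpha}^2+\int_0^\infty e^{-t}\bigg(m_2(t)-\Big(\int_0^tm_1(r)\,dr\Big)^2\bigg)\,dt.
\end{align*}
If $P$ is replaced by its truncation $P^{[k]}$ in \eqref{eq:Pi}, both expressions change by $\Oh(\exp(-k^{\delta/2}))$, uniformly in $\alpha$, and the first becomes a lower bound for $\mu_{\rec,\alpha}$.
\end{thm}

\begin{proof}
Abbreviate the constants to $\mu$ and $\sigma^2$. Put $X(s)=\int_0^\infty e^{-\Phi(r,s)}\,dr$, which is smooth with $X(0)=1$. By \eqref{eq:param}, $Y=-\log(X(s)-x)+R(t,s)$, where
\[R(t,s)=\log\int_0^\infty e^{\Phi(t,s)-\Phi(t+r,s)}\,dr+(e^s-1)\Pi(t).\]
We differentiate at $s=0$ with $x=1-e^{-t}$ fixed. There $R$ vanishes for all $t$, and $R_s$ and $R_{ss}$ are bounded because $\Pi$ is. Also, $\partial t/\partial s=\Oh(e^t)$ by \eqref{eq:param}, and
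\[R_{st}(t,0)=\Pi'(t)-\int_0^\infty e^{-r}\big(m_1(t+r)-m_1(t)\big)\,dr\to0\qquad(t\to\infty).\]
The first two total derivatives of $R$ are therefore $R_s=\Oh(1)$ and $R_{ss}+2R_{st}\,\partial t/\partial s=o(e^t)$. As $x\uparrow1$, we get
\[Y_s(x,0)=-\frac{X'(0)}{1-x}+\Oh(1),\qquad Y_{ss}(x,0)=\frac{X'(0)^2}{(1-x)^2}-\frac{X''(0)+o(1)}{1-x}.\]
On the other hand, the coefficients of these two series are $\Ex N_\alpha(\Rec_n)/n=\mu+o(1)$ and $\Ex N_\alpha(\Rec_n)^2/n=\mu^2n+\sigma^2+o(1)$, by Theorem~\ref{thm:rec}. Comparison gives $\mu=-X'(0)$ and $\sigma^2=\mu^2-X''(0)$. Differentiating $X$ and interchanging the order of integration yields the formulas.

Let $u_k$ and $\Pi_k$ be obtained from $P^{[k]}$, and put $\eps_k=P(\rho)-P^{[k]}(\rho)$. Comparing the differential equations gives $u_k\le u$ and $(u-u_k)'\le-\theta(u-u_k)+\rho\eps_k$. Hence
\[0\le\Pi-\Pi_k\le\big(1+\rho P'(\rho)/\theta\big)\eps_k\]
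for all $t$. By Theorem~\ref{thm:prime}, the right side is $\Oh(\exp(-k^{\delta/2}))$, uniformly in $\alpha$. As functions of $\Pi$, both $m_1$ and $m_2$ are Lipschitz on bounded intervals, and $m_1$ is increasing. This completes the proof.
\end{proof}

\begin{rem}
As a check, insert the data for $\alpha=0$, namely $P(u)=u$ and $\Pi(t)=\log(1+t)$. The first integral becomes $2G-1$, where $G$ is the Euler--Gompertz constant. This is the value found in \cite{DW}.
\end{rem}

For comparison, Theorem~\ref{thm:rec} shows that the $k$-th partial sum of the series defining $\mu_{\rec,\alpha}$ exceeds its limit by $(1-\theta_\alpha+o(1))/k$. For $\alpha=1$, thirty terms of that series led in \cite{DW} to the lower bound $0.016512$ and to an extrapolated value near $0.03$. Using only the single edge, we have $\Pi(t)=Y_+(x,0)\ge x^2/2$, and therefore
\[\mu_{\rec,1}\ge\int_0^1\Big(\frac{x^4}8-\frac{x^6}{48}\Big)\,dx>0.022.\]
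A rough quadrature of the approximation with $k=2$, without error control, gives about $0.03$.

\medskip

The exponent $\delta$ produced by our proof is very small, so the error bound in Theorem~\ref{thm:const} is of asymptotic rather than practical value. It would be interesting to know the true order of $\log(P_n\rho^n)$. Laplacian eigenvalues also remain open: there, deleting a branch of type $-$ changes a vertex degree, and the reduction to cores no longer preserves the value.

\end{document}
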